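# On the Limits of Regression for Identifying Causal Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a location-scale noise model (LSNM) $Y=f(X)+g(X)N$ with Gaussian noise, the causal direction can be read off the two marginals and the conditional mean and variance functions of both directions. We ask for which other noise laws any rule at all can do this. Among regular noise laws, the answer is exactly the Student $t$ laws with known degrees of freedom, for which we give a Rényi entropy score. For every other regular law, even a known one, we construct two smooth identifiable LSNMs with opposite directions whose marginals and regression functions coincide. For unrestricted noise, richer regressions do not help: given any finite list of conditional moments and quantiles, we construct an explicit pair of opposite identifiable models that agree on all of them.

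## 1 Introduction

Many methods for telling cause from effect fit a regression in each direction and compare the fits. Immer et al. (2023) justify this for LSNMs. They show that a backward model exists only in exceptional cases, and they estimate location and scale by a concave Gaussian likelihood. Their Theorem 3, adapted from Zhang et al. (2015), shows that for Gaussian noise the two fits and the two marginals reveal the direction. They leave non-Gaussian noise for future work.

The Gaussian score is known to fail for other noise laws (Schultheiss and Bühlmann, 2023; Sun and Schulte, 2023). The regression itself does not fail, since it targets the conditional mean and variance whatever the noise is. One may therefore hope to keep the fits and repair the score. Is this possible if we *know the noise law*? Does it help to fit *higher moments or quantiles*?

**Contributions.** In Sec. 2, we answer the first question for regular noise. The Gaussian guarantee extends to each Student law and to no other law. The lower bound holds for every rule, because we construct opposite models with exactly the same fits. In Sec. 3, we show that no finite list of conditional moments and quantiles suffices for unrestricted noise. In Sec. 4, we deduce a separation between the two variants of LOCI, the method of Immer et al. All results concern population quantities. The theorems are proved in Appendix A.

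## 2 Identifiability from Regression

All joint laws below have a density, finite differential entropy, and $\mathbb E[(1+X^2)(1+Y^2)]<\infty$. A *forward model* and a *backward model* are representations

$$Y=f(X)+g(X)N_Y,\quad N_Y\perp\!\!\!\perp X,\qquad\text{and}\qquad X=h(Y)+k(Y)N_X,\quad N_X\perp\!\!\!\perp Y,$$

with $g,k>0$. Without loss of generality, every noise density has mean zero and variance one. Then $f,h$ are the conditional means and $g,k$ the conditional standard deviations. We use these symbols for the regression functions even when the corresponding model does not hold.

**Definition 1 (Twins).** The *regression summary* of a law $P$ is $(P_X,f,g;\,P_Y,h,k)$. Laws $P$ and $Q$ are *twins* if

1. $P$ has a forward model, and no backward model with any noise;
2. $Q$ has a backward model, and no forward model with any noise;
3. $P$ and $Q$ have the same regression summary.

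A set $\mathcal N$ of noise densities is *regression-identifiable* if no twins have both noise densities in $\mathcal N$.

Equivalently, $\mathcal N$ is regression-identifiable if some function of the summary returns the true direction for all identifiable LSNMs with noise in $\mathcal N$.

We begin with the positive result. A *Student density* is a $t_d$ density with $d>2$, scaled to variance one. For it, put $\gamma=(d-1)/(d+1)$ and

$$\mathcal C_{X\to Y}=\frac1{1-\gamma}\log\int p_X(x)^\gamma\, g(x)^{1-\gamma}\,dx .$$

For the Gaussian density, put $\mathcal C_{X\to Y}=\mathsf H(X)+\mathbb E\log g(X)$, where $\mathsf H$ is differential entropy. Define $\mathcal C_{Y\to X}$ symmetrically.

**Theorem 1.** *Let $P$ have a forward model whose noise density $q$ is Gaussian or Student. Then $\mathcal C_{X\to Y}\le \mathcal C_{Y\to X}$, with equality if and only if $P$ has a backward model with noise density $q$.*

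The Gaussian case is the population form of Theorem 3 of Immer et al. For the converse we need regularity.

**Definition 2 (Regular noise).** A positive $C^\infty$ noise density $q=q(0)e^{-V}$ is *regular* if it satisfies at least one of the following conditions.

- **(H)** *Heavy tails:* $V^{(j)}(t)=O(|t|^{-j})$ as $|t|\to\infty$, for every $j\ge1$.
- **(S)** *Symmetry and monotone likelihood ratio:* $q$ is even, $V''(0)>0$, and $tV'(t)$ is nondecreasing on $[0,\infty)$. Moreover, $q'$ and $q''$ are bounded, and $tV'(t)\le C(1+V(t))$ for some $C$.

Condition (S) covers the Gaussian, Student, logistic and hyperbolic secant laws. Condition (H) allows skewness and any number of modes. It holds for every standardized proper mixture of a smooth compactly supported density with a Student density. The non-Student densities satisfying (H) are therefore dense, in total variation, among all noise densities.

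**Theorem 2.** *Twins $P,Q$ with forward noise $q_1$ and backward noise $q_2$ exist in each of the following cases.*

*(a) $q_1=q_2$ satisfies (H) and is not Student.*

*(b) $q_1$ and $q_2$ satisfy (S), and are not one and the same Gaussian or Student density.*

*In both cases the joint densities are positive, and $p_X,p_Y,f,g,h,k$ are twice continuously differentiable. In case (a), $Q$ is $P$ with the variables exchanged.*

These twins meet the smoothness assumptions of the identifiability theorem of Immer et al. In case (a), $X$ and $Y$ have the same law, and regressing either on the other gives the same mean and variance functions. Yet an LSNM holds in only one direction.

**Corollary 1.** *A nonempty set of regular noise densities is regression-identifiable if and only if it consists of a single Gaussian or Student density.*

*Proof.* Theorem 1 gives sufficiency. If the set contains a density that is neither Gaussian nor Student, apply Theorem 2 with $q_1=q_2$. If it contains two different Gaussian or Student densities, apply Theorem 2(b) to them. ∎

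Thus no score computed from the summary is always right for logistic noise. Nor is any such score always right if we know only that the noise is either Gaussian or $t_{100}$.

To explain the construction, start with a forward model and build the backward model with the same $(P_Y,h,k)$. From that model's $(P_X,f,g)$, build a new forward model. Twins are fixed points of this round trip. The round trip conserves $\mathbb E[X^iY^j]$ for $i,j\le2$, and these conservation laws produce dependent fixed points near the independent one. For Gaussian and Student noise, the two models of a fixed point must coincide. For all other regular noise, we find fixed points where they differ.

## 3 Beyond Means and Variances

A likelihood in natural parameters is concave for every exponential family. This suggests replacing the Gaussian statistics $(y,y^2)$ by a longer list. Quantile regression is another option. Neither suffices for general noise.

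**Theorem 3.** *Fix locally integrable functions $\psi_1,\dots,\psi_m$ on $\mathbb R$ and levels $\tau_1,\dots,\tau_\ell\in(0,1)$. There are twins $P,Q$ with compactly supported, piecewise constant densities that also share*

1. *the functions $\mathbb E[\psi_i(Y)\mid X]$ and $\mathbb E[\psi_i(X)\mid Y]$ for all $i\le m$;*
2. *the conditional $\tau_i$-quantile functions in both directions for all $i\le\ell$.*

*Moreover, $P$ has uniform noise and $Q$ is an additive noise model.*

## 4 Cause-Effect Inference

### 4.1 Likelihood-Based Inference

For any natural parameter function $\eta$, the Gaussian log-likelihood $\log p(y\mid\eta(x))$ is quadratic in $y$. Its conditional expectation given $X$ is therefore the same under two twins, and likewise in the other direction. So twins have the same population objective for every feature map and every neural network.

It follows that the likelihood variant $\mathrm{LOCI}_{\mathrm M}$ is wrong or undecided on at least one twin. This remains true under any regularizer, any model for the marginals, and any way of scoring the fitted functions. Theorem 3 gives the same conclusion for any fixed finite-dimensional exponential family with locally integrable statistics.

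### 4.2 Independence-Based Inference

For each twin, the standardized residual is independent of the predictor in exactly one direction. The independence variant $\mathrm{LOCI}_{\mathrm H}$, with exact regression functions and characteristic kernels, is therefore right on both at the population level.

In fact, one additional number per direction suffices. By a change of variables (cf. Zhang et al., 2015), the standardized residual satisfies

$$\mathsf H(X)+\mathbb E\log g(X)+\mathsf H(N_Y)=\mathsf H(X,Y)+\mathrm I(X;N_Y).$$

Hence the summary and the two residual entropies together determine the direction. Our lower bounds cannot be extended to rules that also use these entropies.

## 5 Related Work

Identifiability of LSNMs was studied by Khemakhem et al. (2021) for Gaussian noise, by Immer et al. (2023) and Strobl and Lasko (2023) for smooth noise, and by Xia et al. (2026) for bounded variables. These results use the full joint law.

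Closest to our work are Schultheiss and Bühlmann (2023) and Sun and Schulte (2023), who show that misspecified likelihood scores can select the wrong direction. Klippert and Marx (2025) address skewed noise. The negative results in this line concern particular scores and leave open whether another function of the same fits works. Theorem 2 excludes all such functions, even when the noise is known. Theorem 3 also covers rules based on finitely many quantile curves, an approach taken by Tagasovska et al. (2020).

Theorem 1 is a conditional version of the fact that Student laws maximize Rényi entropy under a variance constraint (Costa et al., 2003; Lutwak et al., 2005). Joint laws with Gaussian or Student conditionals in both directions are classical (Gelman and Meng, 1991; Arnold et al., 1999). Functional equations of the type that ends the proof of Theorem 2(b) appear in Arnold et al. (1999) and Lajkó and Mészáros (2009). That literature asks when *one* law has prescribed conditionals in both directions, whereas we match regressions between two different laws.

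## 6 Conclusion

Among regular noise laws, marginals and heteroscedastic regressions identify the causal direction exactly for a known Gaussian or Student law. For unrestricted noise, no finite list of conditional moments and quantiles is enough.

The characterization does not cover all noise laws. For example, Laplace noise and skewed light-tailed noise remain open. The twins in Theorem 2 are constructed near independence, and we do not determine how strongly dependent smooth twins can be.

## A Theoretical Results

### A.1 Proof of Theorem 1

Let $p$ be the density of $P$, and put

$$r(x,y)=\frac{p_Y(y)}{k(y)}\,q\Big(\frac{x-h(y)}{k(y)}\Big).$$

The densities $p$ and $r$ have the same $Y$-marginal and the same first two conditional moments of $X$ given $Y$. A backward model with noise $q$ exists exactly when $p=r$.

For Gaussian $q$, the standing assumptions make all terms of the scores finite, and $\mathcal C_{Y\to X}-\mathcal C_{X\to Y}=\mathrm{KL}(p\,\|\,r)$.

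For Student $q$, let $\omega=(1+x^2)(1+y^2)$. Then $\iint r\omega=\iint p\omega<\infty$. Since $\gamma/(1-\gamma)=(d-1)/2>1/2$, Hölder's inequality gives

$$\iint r^\gamma\le\Big(\iint r\omega\Big)^\gamma\Big(\iint\omega^{-(d-1)/2}\Big)^{1-\gamma}<\infty .$$

Next, $q(z)^{\gamma-1}\propto1+z^2/(d-2)$. So $r^{\gamma-1}$ is a positive quadratic in $x$ wherever $p_Y(y)>0$, and therefore $\iint p\,r^{\gamma-1}=\iint r^\gamma$. Strict concavity gives

$$p^\gamma\le(1-\gamma)r^\gamma+\gamma\,p\,r^{\gamma-1},$$

with equality only where $p=r$. Thus $\iint p^\gamma\le\iint r^\gamma$, with equality exactly when $p=r$ almost everywhere. The two sides equal $\int q^\gamma\cdot\int p_X^\gamma g^{1-\gamma}$ and $\int q^\gamma\cdot\int p_Y^\gamma k^{1-\gamma}$, respectively. ∎

### A.2 Proof of Theorem 2(a)

Write $q=q_1=q_2$. Define

$$s_0=1,\qquad s_1=V',\qquad s_2(t)=tV'(t)-1,\qquad \mathcal S=\operatorname{span}\{s_0,s_1,s_2\}.$$

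For functions of two variables, write $F\equiv G$ if $F-G$ is a finite sum of products $a(t)b(y)$, each with $a\in\mathcal S$ or $b\in\mathcal S$.

**Lemma 1.** *Let $q\propto e^{-V}$ be a positive smooth noise density. Suppose that*

$$L(t,y)^2\big[V''(t)V'(y)^2-V'(t)^2V''(y)\big]\equiv0\tag{1}$$

*for every $L\in\operatorname{span}\{1,\ t+y,\ ty\}$. Then $q$ is Gaussian or Student.*

*Proof.* Let $\Pi$ be the space of polynomials of degree at most two. For $\pi\in\Pi$, let $\sigma\pi$ and $\tau\pi$ be the classes of $\pi V'^2$ and $\pi V''$ modulo $\mathcal S$.

The product $\pi(t)\pi(y)$ is a polynomial of degree at most two in $(t+y,ty)$, so it is a linear combination of squares $L^2$. Hence (1) gives $\tau\pi\otimes\sigma\pi=\sigma\pi\otimes\tau\pi$. That is, $\sigma\pi$ and $\tau\pi$ are linearly dependent for every $\pi$.

*The map $\sigma$ has rank at least two.* Since $q$ is integrable, $V'$ vanishes somewhere but not everywhere. If $\sigma\pi=0$, then $\pi V'^2=c+\lambda V'$ with $\lambda$ affine, and evaluation at a zero of $V'$ gives $c=0$. So $\pi V'=\lambda$ on the nonempty open set $\Omega=\{V'\ne0\}$. The map $\pi\mapsto\lambda$ is linear and injective on $\ker\sigma$. If this kernel had dimension at least two, some $\pi$ would satisfy $\pi V'=1$ on $\Omega$. This contradicts continuity at a boundary point of $\Omega$.

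*We have $\tau=c\sigma$ for a constant $c$.* Whenever $\sigma\pi\neq0$, write $\tau\pi=c_\pi\sigma\pi$. If $\sigma\pi$ and $\sigma\tilde\pi$ are independent, considering $\pi+\tilde\pi$ shows that $c_\pi=c_{\tilde\pi}$. Fix one such pair. Every nonzero image is independent of at least one of its two members, so $c_\pi$ is constant. The polynomials outside $\ker\sigma$ span $\Pi$, which proves the claim.

Now $W=V''-cV'^2$ satisfies $\Pi W\subseteq\mathcal S$. It is not identically zero, since a solution of $z'=cz^2$ with a zero vanishes everywhere. Hence $\Pi W$ has dimension three and equals $\mathcal S$. Write

$$1=\pi_0W,\qquad V'=\pi_1W,\qquad tV'=\pi_2W.$$

Then $\pi_0$ has no real root, $V'=\pi_1/\pi_0$, and $t\pi_1=\pi_2$. As $V'$ has a zero, $\pi_1$ has degree exactly one.

If $\pi_0$ is constant, $q$ is Gaussian. Otherwise $\pi_0$ is an irreducible quadratic, and $W=1/\pi_0$ reads

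$$\pi_1(\pi_0'+c\pi_1)=(\pi_1'-1)\pi_0 .$$

The left side has a real root, so the constant $\pi_1'-1$ is zero. Therefore $\pi_0'=-c\pi_1$ with $c\neq0$, and $q\propto|\pi_0|^{1/c}$ is Student. ∎

**Step 1: Laws with a symmetric summary.** Let $B$ be the Banach algebra of $C^2$ functions on $\mathbb R$ that are bounded together with their first two derivatives. For $|\theta_1|,|\theta_2|\le\frac12$, put

$$\kappa_\theta(y)=\frac{q(z)}{(1+\theta_2)\,q(y)},\qquad z=\frac{y-\theta_1}{1+\theta_2}.$$

Every derivative of $V(z)$ in $(\theta,y)$ of positive order is a finite sum of terms $V^{(j)}(z)$, $j\ge1$, each multiplied by a polynomial in $z$ of degree at most $j$ with bounded coefficients. By (H), these are bounded. Since $\kappa_0=1$, the function $\log\kappa_\theta(y)$ is also bounded. So $\theta\mapsto\kappa_\theta$ is smooth into $B$, with partial derivatives $s_1,s_2$ at $0$.

Let $\langle a,b\rangle=\int abq$ and $(e_0,e_1,e_2)=(1,\ y,\ (y^2-1)/2)$. The numbers $\langle\kappa_\theta,e_j\rangle$ are $1$, $\theta_1$ and $\theta_2+(\theta_1^2+\theta_2^2)/2$. It follows that $\langle s_i,e_j\rangle=\delta_{ij}$ for $0\le i,j\le2$.

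For $u=(u_0,u_1,u_2)$ near $0$ in $B^3$, define

$$K_u(x,y)=(1+u_0(x))\,\kappa_{(u_1(x),u_2(x))}(y).$$

The density proportional to $q(x)q(y)K_u(x,y)$ is a forward model with noise $q$, $f=u_1$ and $g=1+u_2$. It satisfies the standing assumptions because $q$ and $\log K_u$ are bounded. Its summary is invariant under exchanging the variables if

$$\Phi_j(u)(x):=\int\big[K_u(x,y)-K_u(y,x)\big]e_j(y)q(y)\,dy=0,\qquad j=0,1,2.$$

The map $\Phi$ is smooth into $B^3$. Indeed, its first term is a polynomial in $u$, and its second integrates a smooth $B$-valued function of $u(y)$ against a finite signed measure. By Fubini's theorem, $\Phi$ takes values in the closed subspace

$$Z=\{z\in B^3:\ \text{the matrix }(\langle z_j,e_i\rangle)_{ij}\text{ is antisymmetric}\}.$$

We have $\Phi(0)=0$, and the derivative $D$ at $0$ is

$$(Du)_j=u_j-\sum_i\langle u_i,e_j\rangle s_i.$$

For a $3\times3$ matrix $A$, put $u^A_j=\sum_iA_{ij}s_i$. Then $Du^A=u^{A-A^\top}$, so $\ker D=\{u^A:A=A^\top\}$. If $z\in Z$ and $M_{ij}=\langle z_j,e_i\rangle$, then $Dz=z+u^M$, and hence $D(z-\frac12u^M)=z$. So $D$ maps onto $Z$ and has finite-dimensional kernel.

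By the implicit function theorem, for every symmetric $A$ there is a smooth curve $u(\varepsilon)=\varepsilon u^A+O(\varepsilon^2)$ of zeros of $\Phi$. Let $P_\varepsilon$ be the corresponding law, with density $p_\varepsilon$ and mechanism $f_\varepsilon,g_\varepsilon$.

**Step 2: No backward model.** The Gaussian violates (H), so Lemma 1 provides a polynomial

$$L=A_{11}+A_{12}(t+y)+A_{22}ty$$

for which (1) fails. Take the symmetric $A$ with these entries and with row and column $0$ equal to zero. Write $a_j=u^A_j$ and

$$\xi(t,y)=a_1(y)+a_2(y)t=V'(y)L(t,y)-(A_{12}+A_{22}t).\tag{2}$$

Suppose that $P_\varepsilon$ has a backward model along a sequence of nonzero $\varepsilon\to0$. Its backward regression functions are $f_\varepsilon,g_\varepsilon$. So, along that sequence,

$$\Lambda_\varepsilon(t,y)=\log p_\varepsilon\big(f_\varepsilon(y)+g_\varepsilon(y)t,\ y\big)$$

is a function of $t$ plus a function of $y$. This holds everywhere by continuity. Since $\Lambda_\varepsilon(t,y)$ is $C^2$ in $\varepsilon$, its $\varepsilon^2$-coefficient $\Lambda^{(2)}$ is also such a sum. Thus $\Lambda^{(2)}\equiv0$.

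We now compute $\Lambda^{(2)}$. With $\zeta=\theta_1+\theta_2y$, Taylor's formula gives

$$\log\kappa_\theta(y)=\theta_1s_1(y)+\theta_2s_2(y)-\tfrac12V''(y)\zeta^2-\theta_2\zeta V'(y)+\tfrac12\theta_2^2+O(|\theta|^3).$$

Up to a normalizing constant, and locally uniformly, we therefore have

$$\log p_\varepsilon(x,y)=-V(x)-V(y)+\varepsilon\ell_1(x,y)+\varepsilon^2\ell_2(x,y)+o(\varepsilon^2).$$

Here $\ell_2(x,y)\equiv-\frac12V''(y)\xi(y,x)^2$. By symmetry of $A$, we also have $\ell_1(x,y)=a_1(y)s_1(x)+a_2(y)s_2(x)$, so

$$\partial_x\ell_1(t,y)=\xi(t,y)V''(t)+a_2(y)V'(t).$$

Substitute $x=t+\varepsilon\xi(t,y)+\varepsilon^2\xi_2(t,y)+o(\varepsilon^2)$, where $\xi_2$ is affine in $t$. This gives

$$\begin{aligned}
\Lambda^{(2)}&=-V'(t)\xi_2-\tfrac12V''(t)\xi^2+\xi\,\partial_x\ell_1+\ell_2\\
&\equiv\tfrac12V''(t)\xi(t,y)^2-\tfrac12V''(y)\xi(y,t)^2\\
&\equiv\tfrac12L^2\big[V''(t)V'(y)^2-V'(t)^2V''(y)\big].
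\end{aligned}$$

The last step uses (2) and the fact that $L$ is symmetric and affine in each variable. This contradicts the choice of $L$.

Hence $P_\varepsilon$ has no backward model for all small $\varepsilon\neq0$. It and its mirror image are twins. ∎

### A.3 Proof of Theorem 2(b)

Let $N_i\sim q_i=q_i(0)e^{-V_i}$, and let $n_i$ be the quantile function of $|N_i|$. Finite variance forces the monotone function $tV_i'(t)$ to have a limit in $(3,\infty]$. So $N_i$ has a moment of order greater than two. By Hölder's inequality, we can fix $\eta>0$ with

$$\int_0^1(1+n_i(u)^2)(1-u)^{-2\eta}\,du<\infty,\qquad i=1,2.\tag{3}$$

**Step 1: A fixed-point problem.** Let $w_1,w_2$ be positive nonincreasing functions on $(0,1)$ with integral one. Let $U$ be uniform on $(0,1)$ and independent of the noise. Let $a$ and $b$ be the quantile functions of $\sqrt{w_2(U)}\,|N_2|$ and $\sqrt{w_1(U)}\,|N_1|$, respectively. Both are continuous and strictly increasing. Using independent random signs, define

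$$P:\ X=\pm a(U),\ \ Y=\sqrt{w_1(U)}\,N_1;\qquad Q:\ Y=\pm b(U),\ \ X=\sqrt{w_2(U)}\,N_2 .$$

Then $P$ is a forward model and $Q$ is a backward model. Their marginals agree, and all conditional means vanish. With $\varphi(t,w)=q_1(t/\sqrt w)/\sqrt w$, put

$$k(t)^2:=\operatorname{Var}_P(X\mid Y=t)=\frac{\int a(u)^2\varphi(t,w_1(u))\,du}{\int\varphi(t,w_1(u))\,du}.\tag{4}$$

Define $g(t)^2:=\operatorname{Var}_Q(Y\mid X=t)$ analogously, and set $T_1=g^2\circ a$ and $T_2=k^2\circ b$. The summaries agree if $T_1=w_1$ and $T_2=w_2$.

Each $T_i$ has integral one. Computing $\mathbb E[X^2Y^2]$ in two ways under each law gives

$$\int a^2w_1=\int b^2T_2,\qquad\int b^2w_2=\int a^2T_1.\tag{5}$$

Each $T_i$ is also nonincreasing. Indeed, for $t>0$ and $z=t/\sqrt w$, the derivative $\partial_t\log\varphi(t,w)=-zV_1'(z)/t$ is nondecreasing in $w$. Increasing $t$ therefore reweights the average (4) by a nonincreasing function of $u$. As $a^2$ is increasing, the average cannot increase. The same argument applies to $g$.

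**Step 2: A lower envelope.** We claim that there are $\delta\in(0,\frac18]$ and $c\in(0,\frac12]$ such that

$$w_1,w_2\le1+\delta\quad\Longrightarrow\quad T_i(u)\ge c(1-u)^\eta,\quad i=1,2.\tag{6}$$

Take $C$ from (S), valid for both densities. Choose $\delta$ so small that $\rho=\sqrt{(1+\delta)/(1-\delta)}$ satisfies $\rho^C-1\le\eta/2$. We treat $T_2$, the other case being symmetric.

The constraints on $w_i$ imply that $w_i\ge1-\delta$ on $(0,\frac12)$ and that $\Pr(w_i(U)<\frac14)\le\frac16$. Choose $c_0>0$ with $\Pr(|N_2|\le2c_0)=\frac1{12}$. Then $a(\frac14)\ge c_0$.

Put $z=t/\sqrt{1+\delta}$. Integrating only over $(\frac14,\frac12)$ shows that the numerator in (4) is at least $c_0^2q_1(\rho z)/8$. The function $zq_1(z)$ is nonincreasing beyond some $z_0>0$. For $z\ge z_0$, the denominator is therefore at most $zq_1(z)/t\le q_1(z)$.

The growth bound in (S) integrates to $1+V_1(\rho z)\le\rho^C(1+V_1(z))$. Hence, for a constant $c_1>0$,

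$$k(t)^2\ge c_1e^{-\eta V_1(z)/2}\qquad(z\ge z_0).$$

On the other hand,

$$\Pr(|Y|>t)\le\Pr(|N_1|>z)\le q_1(z)^{1/2}\int q_1^{1/2},$$

and the last integral is finite by Cauchy–Schwarz and finite variance. So $k(t)^2\ge c\Pr(|Y|>t)^\eta$ for $z\ge z_0$. Monotonicity of $k$ covers smaller $t$, after decreasing $c$. Taking $t=b(u)$ proves (6).

**Step 3: A nonconstant fixed point.** Let $\mathcal K$ be the set of nonincreasing $w$ with $\int w=1$ and

$$c(1-u)^\eta\le w(u)\le1+\delta.$$

It is convex, and compact in $L^1$ by Helly's selection theorem. It contains the constant $1$ and the function $w_*$ that equals $1+\delta$ on $(0,\frac12)$ and $1-\delta$ elsewhere.

Convergence in $\mathcal K^2$ implies almost everywhere convergence of the $w_i$, and hence pointwise convergence of $a$ and $b$. We have $a^2\le2n_2^2$ and $\varphi(t,w)\le q_1(0)w^{-1/2}$. By (3) and dominated convergence, $k(0)$ and each value $T_2(u)$ are continuous on $\mathcal K^2$. Since $T_2\le k(0)^2$, the map $T_2$ is continuous into $L^1$. The same holds for $g(0)$ and $T_1$. The integrals $\int a^2w_1$ and $\int a^2w_*$ are continuous as well.

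Let $\mu(w)=\int_0^{1/2}(w-1)$. On $\mathcal K$, this affine functional is nonnegative and vanishes only at $w=1$. If $w_2=1$, then $g=1$. If $w_1=1$, then $k=1$ and $\int a^2w_*<\int a^2w_1$. By compactness, we can choose first $\varepsilon_2>0$ and then $\varepsilon_1\in(0,\mu(w_*))$ such that, on $\mathcal K^2$,

$$\begin{aligned}
\mu(w_2)\le\varepsilon_2&\ \Longrightarrow\ g(0)^2\le1+\delta,\\
\mu(w_1)\le\varepsilon_1&\ \Longrightarrow\ k(0)^2\le1+\min(\delta,\varepsilon_2)\ \text{ and }\ \textstyle\int a^2w_*<\int a^2w_1 .
\end{aligned}$$

Consider the nonempty compact convex set

$$\mathcal D=\{(w_1,w_2)\in\mathcal K^2:\ \mu(w_1)=\varepsilon_1,\ \mu(w_2)\le\varepsilon_2\}.$$

On $\mathcal D$, we have $T_1,T_2\in\mathcal K$ and $\mu(T_2)\le\varepsilon_2$. Define

$$(w_1,w_2)\longmapsto\big((1-\alpha)T_1+\alpha\bar w,\ T_2\big),$$

where $\bar w=1$ if $\mu(T_1)\ge\varepsilon_1$ and $\bar w=w_*$ otherwise. The weight $\alpha\in[0,1)$ is the unique one that gives the first component $\mu$-value $\varepsilon_1$. This map sends $\mathcal D$ into itself. It is continuous, since $\alpha$ tends to zero where $\bar w$ switches. Schauder's theorem yields a fixed point.

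At this point $w_2=T_2$, so (5) gives $\int a^2w_1=\int a^2T_1$. Integrating the first fixed-point equation against $a^2$ now gives

$$\alpha\int a^2(\bar w-w_1)=0 .$$

However, $\int a^2w_*<\int a^2w_1<\int a^2$. The second inequality holds because $a^2$ is strictly increasing and $w_1$ is nonincreasing and nonconstant. Thus $\alpha=0$.

So $P$ and $Q$ have the same summary, and $g$ is nonconstant. By (3) and the boundedness of $q_i',q_i''$, we may differentiate twice under the integrals in (4) and its analogue. Hence $p_X,p_Y,g,k$ are positive and $C^2$. The marginal densities and the scales are bounded, and the log-scales are integrable, so the standing assumptions hold.

**Step 4: Reversibility would force $P=Q$.** Suppose $P$ has a backward model. It must read $X=k(Y)N'$ with $N'$ symmetric. Since the marginals of $P$ and $Q$ agree, the sums of independent variables

$$\log k(Y)+\log|N'|\qquad\text{and}\qquad\log k(Y)+\log|N_2|$$

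have the same law. The variable $\log k(Y)$ is distributed as $\frac12\log w_2(U)$, which has exponential moments near zero. Its characteristic function is therefore real-analytic and has only isolated zeros. Cancelling it shows that $N'\sim q_2$, and so $P=Q$. A forward model for $Q$ gives the same conclusion.

**Step 5: Equality forces a common Gaussian or Student law.** Suppose $P=Q$. Apply the difference $F(x,y)-F(x,0)-F(0,y)+F(0,0)$ to both log-densities to obtain

$$V_1(y/g(x))-V_1(y/g(0))=V_2(x/k(y))-V_2(x/k(0)).$$

A smooth even function is a smooth function of the square of its argument (Whitney, 1943). So $V_i(z)=G_i(V_i''(0)z^2/2)$, where $G_i$ is smooth on $[0,\infty)$, $G_i'(0)=1$ and $G_i'>0$. Substitute

$$s=\frac{V_2''(0)x^2}{2k(0)^2},\quad t=\frac{V_1''(0)y^2}{2g(0)^2},\quad\Gamma_1(s)=\frac{g(0)^2}{g(x)^2},\quad\Gamma_2(t)=\frac{k(0)^2}{k(y)^2}.$$

The equation becomes

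$$G_1(t\Gamma_1(s))-G_1(t)=G_2(s\Gamma_2(t))-G_2(s),\qquad s,t\ge0 .$$

Fixing $s>0$ and inverting $G_2$ shows that $\Gamma_2$ is smooth at $0$. Put $\lambda=\Gamma_2'(0)$ and $\beta_i=G_i''(0)$. The first two $t$-derivatives at $0$ give

$$\Gamma_1(s)=1+\lambda sG_2'(s),\qquad\beta_1(\Gamma_1(s)^2-1)=\lambda^2s^2G_2''(s)+\Gamma_2''(0)\,sG_2'(s).$$

Since $g$ is nonconstant, $\lambda\ne0$. Insert the first identity into the second, divide by $s$, and let $s\to0$. This gives $\Gamma_2''(0)=2\lambda\beta_1$, and the second identity reduces to

$$G_2''=\beta_1G_2'^2 .$$

In particular $\beta_2=\beta_1=:\beta$. As $\lambda\ne0$, the function $k$ is nonconstant too, so the symmetric argument gives $G_1''=\beta G_1'^2$. Therefore $G_1'(s)=G_2'(s)=1/(1-\beta s)$ on $[0,\infty)$, with $\beta\le0$.

Thus $q_1$ and $q_2$ are rescalings of each other, and they are equal because both have variance one. They are Gaussian if $\beta=0$ and Student if $\beta<0$. This case was excluded, so $P\neq Q$. By Step 4, $P$ and $Q$ are twins. ∎

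### A.4 Proof of Theorem 3

We use the theorem of Hobby and Rice (1965): for any $J$ functions in $L^1[0,1]$, some $\{\pm1\}$-valued step function with at most $J$ sign changes is orthogonal to all of them.

**Construction.** Let $n=m+2\ell+2$, and let $\{\cdot\}$ denote the fractional part. Choose such a step function $\chi$ for the $n-1$ functions

$$1,\qquad\psi_1,\dots,\psi_m,\qquad\mathbf 1_{[0,\tau_i]},\quad\mathbf 1_{[0,\{n\tau_i\}]}\quad(i\le\ell).$$

Extend $\chi$ by zero outside $[0,1)$. Partition $[0,1)$ into exactly $n$ intervals $I_1,\dots,I_n$ of positive length, such that $\chi$ has a constant value $\chi_j$ on $I_j$. Each function $b_i=\mathbf 1_{[0,1)}+\frac12\chi_i\chi$ is a probability density.

Under $Q$, let $Y$ be uniform on $[0,1)$, and let

$$X=N_X-2^j\quad\text{if }Y\in I_j,$$

where $N_X$ is independent of $Y$ with density $\frac1n\sum_{i=1}^nb_i(\,\cdot-2^i)$. This is a backward additive noise model. Its density is

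$$r(x,y)=\frac1n\sum_{i=1}^nb_i\big(x-(2^i-2^j)\big),\qquad y\in I_j .$$

The integers $2^i-2^j$ with $i\ne j$ are distinct and nonzero. So the unit intervals starting at them are disjoint from each other and from $[0,1)$. On the unit square, $r=\frac1n\big(1+\frac12\chi(x)\chi(y)\big)$. Define $P$ by the density

$$p(x,y)=r(x,y)-\frac1{2n}\chi(x)\chi(y).\tag{7}$$

Under $P$, the law of $Y$ given $X=x$ is uniform on $[0,1)$ if $x\in[0,1)$. It is uniform on $I_j$ if $x\in2^i-2^j+[0,1)$ with $i\neq j$. Thus $P$ is a forward model with uniform noise.

**Agreement.** By (7) and $\int\chi=0$, the marginals agree. By $\int\chi\psi_i=0$, so do the conditional expectations of each $\psi_i$. We may assume from the start that $t$ and $t^2$ are among the $\psi_i$, so the regression summaries agree.

Given $X\in[0,1)$, the two distribution functions of $Y$ are $t$ and $t\pm\frac12\int_0^t\chi$. Both increase strictly on $[0,1]$ and equal $\tau_i$ at $t=\tau_i$. For other values of $X$, the conditional laws are identical.

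Given $Y\in I_j$, the two distribution functions of $X$ agree outside $(0,1)$. On $[0,1]$, both increase strictly from $(j-1)/n$ to $j/n$. Under $P$, a level $\tau_i$ strictly between these values is attained at $t=\{n\tau_i\}$. There the two functions differ by $\pm\frac1{2n}\int_0^t\chi=0$. So all the prescribed quantiles agree.

**Identifiability.** Under $Q$, the law of $Y$ given $X$ is uniform when $X\notin[0,1)$, and has the nonconstant density $1\pm\chi/2$ when $X\in[0,1)$. Both events have positive probability, so $Q$ has no forward model.

Under $P$, the density of $X$ given $Y\in I_j$ takes exactly three positive values: $\frac1{2n}$, $\frac1n$ and $\frac3{2n}$. It takes the middle value exactly on $[0,1)$, and the probability to the left of this set is $(j-1)/n$. This probability is invariant under changes of location and positive scale, but it depends on $j$. Hence $P$ has no backward model. ∎
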